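\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{Learning Hard Routing in Sparse Mixture-of-Experts Models\\ in Polynomial Time}
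\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At zero temperature a softmax mixture of experts becomes a hard-routing model, whose squared risk is nonconvex and whose routing decisions are unobserved. We show that this limiting problem can be solved globally in time polynomial in both the dimension and the number of experts. The input is Gaussian, an affine router selects the top $s$ of $K$ experts, and the scalar response is the sum of the selected experts plus noise. The experts are arbitrary polynomials of any fixed degree. If the router has bounded condition number and moderate biases, the experts need only be distinct. More generally, polynomial conditioning suffices when the interfaces with non-negligible boundary mass form a $3$-connected graph. The algorithm recovers the router and all experts. It needs no warm start, no clusters in the input, no linear independence of the experts, and no relation between experts and router. The main step is an inequality that isolates one routing interface using moments whose degree does not depend on $K$. It allows a semidefinite program to find the quadratic vector fields tangent to all interfaces, and these fields determine the router. A two-expert calculation shows that the profiled hard risk has spurious local minima within the same class.
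\end{abstract}

\section{Introduction}

Can the router of a sparse mixture of experts be recovered efficiently from input--output pairs? Given the router, fitting the experts is a regression problem. Given the experts, one can compare their residuals to see where each is used. The difficulty is that neither is given, and a search over partitions takes time exponential in the number of experts. This paper recovers the router first, from the geometry of its interfaces, without any estimate of the experts.

Mixture-of-experts (MoE) models go back to \citet{jacobs}, and their sparse versions are now a standard form of conditional computation \citep{shazeer}. \citet{rastegar} showed that the gap between the softmax risk and the hard-routing risk is governed by \emph{boundary mass}, the input probability near router ties. That work leaves the hard problem itself unresolved. It asks for realistic families in which the partition is identifiable and stable, and in which the profiled risk has negative curvature away from the teacher. Such properties would be a route to solving the problem. We prove identifiability and stability, show that the curvature property fails, and solve the problem by a different route.

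The model has affine logits $a_1,\dots,a_K$ on $\RR^d$ and experts $f_1,\dots,f_K$ that are polynomials of degree at most $q$. We observe independent copies of $(X,Y)$, where $X\sim\mathcal N(0,I_d)$ and
\[
\EE[Y\mid X=x]=\mu(x)=\sum_{k\,:\,a_k(x)\text{ is among the $s$ largest logits}}f_k(x).
\]
The case $s=1$ is hard top-1 routing. For general $s$ the function $\mu$ has $\binom Ks$ pieces, so a polynomial-size sample may miss most of them.

The idea is to look for motions of the input that leave the routing unchanged. Suppose a vector field $\xi$ is tangent to every hyperplane $\{a_k=a_\ell\}$. Then $x+t\xi(x)$ is routed like $x$ for small $t$, so $\mu(x+t\xi(x))$ is a polynomial of degree at most $q$ in $t$. Its $m$th derivative in $t$ therefore vanishes when $m>q$, whatever the experts are. If instead $\xi$ crosses an interface, this derivative is a distribution with a singular part on the interface. For even $m$ the leading coefficient of that part contains the $m$th power of the normal velocity, which cannot cancel under averaging over $\xi$. This makes a convex relaxation exact. Finally, there is always a tangent field of degree two that encodes the whole router, namely the field that moves each logit $a_k$ at speed $a_k^2$.

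\subsection{Contributions}

The main result is Theorem~\ref{thm:main}. For fixed $q$, it recovers the router, the experts and the regression function to accuracy $\varepsilon$, with time and sample size $(N/\varepsilon)^{C(q)}$. Here $N$ bounds the dimension, the parameter sizes, the condition number of the router, and the reciprocals of the boundary masses and expert separations on a $3$-connected family of interfaces. The exponent does not depend on $K$ or $s$. For routers with bounded condition number and moderate biases, including random routers, the boundary-mass hypothesis holds automatically (Corollary~\ref{cor:conditioned}). The algorithm tolerates small misspecification, so it also applies to softmax teachers at low temperature (Corollary~\ref{cor:soft}).

The analytic core is Theorem~\ref{thm:interface}. If a differential operator nearly annihilates $\mu$ when tested against polynomials of bounded degree, then its symbol nearly vanishes in the normal direction on each interface with enough boundary mass. The proof removes all other interfaces, and all their junctions, with an operator whose order is independent of $K$. Jumps, kinks and higher-order contact between experts are treated together.

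Proposition~\ref{prop:spurious} concerns curvature. In the two-expert Gaussian model of \citet[Section~6]{rastegar}, the profiled hard risk can have a nondegenerate local minimum at a partition independent of the true one. Theorem~\ref{thm:main} applies to this example, so efficient recovery does not depend on a benign landscape.

\subsection{Related literature}

The closest algorithm is that of \citet{makkuva}, who recover the experts of a softmax mixture by tensor decomposition and then the gate by EM. Their experts are a known link applied to linearly independent unit regressors, and their gating vectors must be orthogonal to all regressors. Earlier tensor methods require mixing weights that do not depend on the input \citep{sedghi}. Mixed linear regression, for which a polynomial-time algorithm was recently given in arXiv:2612.50967, is also of that kind. Guarantees for gradient methods have been proved for clustered inputs \citep{chen,kawata,candocia} and for an orthonormal teacher \citep{liao}. The statistical theory of sparse gates \citep{nguyen,ghosh26} studies estimators without bounding the cost of computing them.

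In piecewise affine regression, the two-piece case is the change-plane model \citep{kang}. Max-affine regression is the top-1 case in which the experts equal the logits. The initialization of \citet{ghosh22} for that problem is exponential in $K$, and \citet{zhou} recently gave a polynomial-time algorithm. We claim nothing new for that special case. \citet{kanj} give local guarantees for differences of max-affine functions. To our knowledge, no earlier algorithm runs in time polynomial in $d$ and $K$ when router and experts are arbitrary subject only to nondegeneracy, even for top-1 routing with affine experts.

Several ingredients are borrowed. Annihilating operators and Stokes' formula have been used to locate discontinuities from moments \citep{batenkov,lasserreputinar}. There the moment degree grows with the number of jumps or the degree of the boundary, which is $\binom K2$ in our setting. Low-degree certificates built from Gaussian-weighted decision boundaries appear in \citet{dkmrt}. Our tangent fields are the logarithmic vector fields of \citet{saito}. Their power-sum basis for the arrangement $\{a_k=a_\ell\}$ is classical \citep{orlik}, and their relation to vertex separators for subgraphs is studied by \citet{muehlherr}; we need a quantitative version in degree two. Finding hidden coordinates through infinitesimal symmetries is in the spirit of \citet{kayal}. We also use moment relaxations \citep{lasserre,barak} and simultaneous diagonalization \citep{leurgans}.

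\subsection{Organization}

Section~\ref{sec:model} gives the model and assumptions. Section~\ref{sec:interface} bounds boundary mass from below and proves the interface inequality. Section~\ref{sec:fields} describes the tangent fields. Section~\ref{sec:algorithm} gives the algorithm and the main theorem. Section~\ref{sec:spurious} computes the spurious minimum, and Section~\ref{sec:scope} discusses limitations.

\section{Hard-routing MoE model and notation}\label{sec:model}

Let $\gamma$ be the standard Gaussian density on $\RR^d$. We write $\norm{\cdot}$ for the $L^2(\gamma)$ norm and $|\cdot|$ for Euclidean and Frobenius norms. Fix $K\ge2$, $1\le s\le K-1$ and $q\ge0$. The logits are
\[
a(x)=Ax+b,\qquad a_k(x)=\ip{v_k}{x}+b_k .
\]
Common shifts and positive scalings do not affect routing, so we normalize $\sum_ka_k\equiv0$ and $\norm{A}_{\mathrm{op}}=1$. Let $\chi_k(x)$ indicate that $a_k(x)$ is among the $s$ largest logits, with ties broken by index. The teacher is
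\[
\mu=\sum_{k=1}^K\chi_kf_k,\qquad \deg f_k\le q .
\]
Relabeling the experts preserves $\mu$. When $2s=K$ there is one more symmetry. The \emph{mirror model}, with logits $-a_k$ and experts $s^{-1}\sum_jf_j-f_k$, defines the same function almost everywhere.

For $k\ne\ell$, put $S_{k\ell}=a_k-a_\ell$ and $H_{k\ell}=\{S_{k\ell}=0\}$. The \emph{interface} $\Gamma_{k\ell}$ is the set of $x\in H_{k\ell}$ at which exactly $s-1$ of the other logits exceed $a_k(x)$ and the rest are strictly smaller. Experts $k$ and $\ell$ replace each other across $\Gamma_{k\ell}$. Define
\[
\nu_{k\ell}=\frac{\gamma}{|\nabla S_{k\ell}|}\,\mathcal H^{d-1}\big|_{H_{k\ell}},
\qquad
\rho_{k\ell}=\nu_{k\ell}(\Gamma_{k\ell}).
\]
We call $\rho_{k\ell}$ the boundary mass of the interface. By the coarea formula, it is the probability per unit width of a thin score slab around $\Gamma_{k\ell}$. For $K=2$ it is the surface integral in \citet[Section~3]{rastegar}.

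A single number $N\ge2$ measures the size of an instance.

\begin{assumption}[Size and conditioning]\label{ass:size}
The matrix $A$ has rank $K-1$, and its nonzero singular values are at least $1/N$. Also $d\le N$, $|b|\le N$, and $\norm{f_k}\le N$ for all $k$.
\end{assumption}

Rank $K-1$ is the largest that the normalization allows. It is the generic rank when $K\le d+1$.

\begin{assumption}[Enough visible interfaces]\label{ass:graph}
Let $\cG$ be the graph on $\{1,\dots,K\}$ in which $k\ell$ is an edge when
\[
\rho_{k\ell}\ge1/N\qquad\text{and}\qquad\norm{f_k-f_\ell}\ge1/N .
\]
Deleting any set of at most two vertices from $\cG$ leaves a connected or empty graph.
\end{assumption}

The complete graph satisfies this condition for every $K$. The norm $\norm{f_k-f_\ell}$ is taken over all of $\RR^d$, so two experts may agree on their interface. Both assumptions are in force from now on, except in Proposition~\ref{prop:mass} and Corollary~\ref{cor:conditioned}, which serve to verify them.

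We write $F\lesssim G$ if $F\le N^CG$ for some $C$ depending only on $q$. A degree or order is \emph{bounded} if it is bounded in terms of $q$. Note that $K\le d+1\lesssim1$. For polynomials of bounded degree, the Gaussian $L^2$ norm and the largest coefficient are comparable in the sense of $\lesssim$, as one sees by expanding in Hermite polynomials. Differentiation, multiplication by a polynomial of bounded degree with coefficients $\lesssim1$, and affine substitution with coefficients $\lesssim1$ increase these norms by a factor $\lesssim1$.

Let $V$ be the row space of $A$, and $\Pi_V$ the orthogonal projector onto it. With $A^+$ the pseudoinverse, put $u_k=A^+e_k$ and $x_0=-A^+b$. Then $|u_k|\le N$, $|x_0|\le N^2$, and
\begin{equation}\label{eq:dual}
\ip{v_j}{u_k}=\1_{j=k}-\frac1K,\qquad
\sum_ku_k=0,\qquad
\sum_ku_kv_k^\top=\Pi_V,\qquad
a(x)=A(x-x_0).
\end{equation}

Since $|\nabla S_{k\ell}|\ge\sqrt2/N$, the measure $\nu_{k\ell}$ has total mass at most $N$. Normalized to a probability, it is the standard Gaussian on $H_{k\ell}$ centered at the point nearest the origin. Let $\norm{\cdot}_{k\ell}$ be the $L^2$ norm for this probability. The center has norm at most $|x_0|$, because $x_0\in H_{k\ell}$. Hence $\norm{g}_{k\ell}\lesssim\norm{g}$ for $g$ of bounded degree. Likewise, the composition of $g$ with an affine map into $H_{k\ell}$ whose coefficients are $\lesssim1$ has coefficients $\lesssim\norm{g}_{k\ell}$.

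\section{Boundary mass and localization at one interface}\label{sec:interface}

This section shows that an interface with enough boundary mass can be seen in moments of bounded degree. We first check that well-conditioned routers have such mass on every interface.

\subsection{Lower bounds on boundary mass}

\begin{proposition}[Boundary mass of a well-conditioned router]\label{prop:mass}
Suppose $A$ has rank $K-1$ with nonzero singular values in $[1/\kappa,1]$, and $\max_k|b_k|\le\beta$. There is an absolute constant $C$ such that, for every $s$ and all $k\ne\ell$,
\[
\rho_{k\ell}\ge\exp\bigl(-C\kappa^2(\beta^2+\log K)\bigr).
\]
\end{proposition}

\begin{proof}
If $K=2$, then $\rho_{12}$ is the density at zero of $\mathcal N(b_1-b_2,2)$, and the claim follows. Otherwise fix $j\notin\{k,\ell\}$ and put $Z_i=a_i(X)-a_j(X)$. Each $Z_i$ has mean at most $2\beta$ in absolute value and variance at most $2$. The vector $(Z_i)_{i\ne j}$ has covariance at least $\kappa^{-2}I$. Given $Z'=(Z_i)_{i\ne k,\ell}$, the pair $(Z_k,Z_\ell)$ therefore has a Gaussian density $p(\cdot,\cdot\mid Z')$ with covariance between $\kappa^{-2}I$ and $4I$. By the coarea formula,
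\[
\rho_{k\ell}=\EE\int\1\{\text{exactly $s-1$ entries of $Z'$ exceed }t\}\,p(t,t\mid Z')\,dt .
\]

Let $L=2\beta+C_0\sqrt{\log K}$ with $C_0$ a large constant, and let $w=1/(4\kappa K^2)$. With probability at least $3/4$, all entries of $Z'$ and both conditional means lie in $[-L,L]$. With probability at least $3/4$, the entries of $Z'$ are pairwise more than $w$ apart, since their differences have standard deviation at least $\sqrt2/\kappa$. On both events the indicator equals one on an interval of length $w$ inside $[-L-1,L+1]$. Thus
\[
\rho_{k\ell}\ge\frac{w}{16\pi}\exp\bigl(-\kappa^2(2L+1)^2\bigr).\qedhere
\]
\end{proof}

We use boundary mass through the inequality of \citet{carbery}. If $Z$ is a standard Gaussian vector and $g\ne0$ has degree at most $p$, where $p\ge1$, then
\[
\PP\bigl(|g(Z)|\le t\,(\EE g(Z)^2)^{1/2}\bigr)\le Cp\,t^{1/p}
\]
for all $t>0$, with $C$ an absolute constant.

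\begin{lemma}[Polynomials on an interface]\label{lem:cw}
Let $g,g'$ have bounded degree, and let $E\subseteq H_{k\ell}$ satisfy $\nu_{k\ell}(E)\ge1/(2N)$. Then
\[
\norm{g}_{k\ell}^2\lesssim\int_Eg^2\,d\nu_{k\ell},
\qquad
\norm{g}_{k\ell}\norm{g'}_{k\ell}\lesssim\norm{gg'}_{k\ell}.
\]
\end{lemma}

\begin{proof}
For a suitable $t\gtrsim1$, the set $\{|g|<t\norm{g}_{k\ell}\}$ has $\nu_{k\ell}$-measure at most $1/(4N)$. Integrating over the rest of $E$ gives the first bound. For a small constant $t$, both $|g|\ge t\norm{g}_{k\ell}$ and $|g'|\ge t\norm{g'}_{k\ell}$ hold with probability at least $1/2$. This gives the second.
\end{proof}

\subsection{The interface inequality}

Let $m$ be the least power of two exceeding $\max(q,1)$. We consider operators
\begin{equation}\label{eq:operator}
D=\sum_{|\alpha|=m}c_\alpha(x)\,\partial^\alpha,
\qquad \deg c_\alpha\le2m,\qquad\norm{c_\alpha}\lesssim1 .
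\end{equation}
Such an operator annihilates each expert, so the distribution $D\mu$ is supported on the routing boundaries. Its \emph{normal symbol} for the pair $k\ell$ is the polynomial
\[
\sigma_{k\ell}(D)=\sum_{|\alpha|=m}c_\alpha\,(\nabla S_{k\ell})^\alpha .
\]
We measure a tempered distribution $T$ by its low-degree Gaussian moments,
\[
[T]_R=\max_{|\beta|\le R}\,|\ip{T}{x^\beta\gamma}| .
\]

\begin{theorem}[Interface inequality]\label{thm:interface}
There is an integer $R$, depending only on $q$, such that for every $D$ as in \eqref{eq:operator} and every edge $k\ell$ of $\cG$,
\[
\norm{\sigma_{k\ell}(D)}_{k\ell}^{\,q+1}\lesssim[D\mu]_R .
\]
\end{theorem}

A test polynomial vanishing on all the other interfaces would have degree of order $K^2$. The proof instead builds an operator of bounded order that counts how many other experts take part in a tie, and projects onto the count zero.

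\begin{proof}
\emph{Step 1: coordinates.}
Put $y_j=a_j-a_k$ for $j\ne k$, and let $w$ be the component of $x$ in $V^\perp$, written in an orthonormal basis. By \eqref{eq:dual},
\[
x=x_0+\sum_{j\ne k}y_ju_j+w .
\]
Thus $(y,w)$ are affine coordinates, and both changes of coordinates have coefficients $\lesssim1$. Write $\partial_j=\partial/\partial y_j$, $\partial_*=\sum_{j\ne k}\partial_j$, and $y'=(y_j)_{j\ne k,\ell}$. We set $\delta^{(p)}(y_j)=\partial_j^{p+1}\1_{y_j>0}$. Pairings are always taken with respect to $dx$, so that $\delta(y_\ell)\gamma=\nu_{k\ell}$.

Call a distribution \emph{elementary} if it is a monomial in $w$ times one factor in each $y_j$. Each factor is either \emph{regular}, meaning $y_j^p\1_{y_j>0}$ or $y_j^p\1_{y_j<0}$, or \emph{singular}, meaning $\delta^{(p)}(y_j)$. In both cases $p\ge0$ is its exponent.

\emph{Step 2: removing ties that do not involve $k$.}
Let $r=2m+q+1$ and $n=r+m$, and put
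\[
P=\partial_*^{\,r}D,\qquad U=P\mu .
\]
We claim that $U$ is a linear combination of elementary distributions, each with between $1$ and $n$ singular factors and with all exponents less than $n$.

Motion along $\partial_*$ preserves the order of the logits other than $a_k$. An expert $j\ne k$ is selected exactly when its rank among those logits is less than $s$, or its rank is $s$ and $y_j>0$, up to a null set. Let $I_j$ indicate that exactly $s-1$ of the $y_i$, $i\ne j,k$, are positive. Then
\begin{equation}\label{eq:first}
\partial_*\chi_j=\delta(y_j)I_j\quad(j\ne k),
\qquad
\partial_*\chi_k=-\sum_{j\ne k}\delta(y_j)I_j .
\end{equation}
Each $I_j$ is a sum of indicators of orthants. Hence the distributions in \eqref{eq:first} are combinations of elementary ones with a single singular factor.

By Leibniz' rule, $D\mu$ is a sum of terms $g\,\partial^\beta\chi_j$ with $|\beta|\le m$ and $g$ a polynomial of degree at most $2m+q$. Since $r>2m+q$, it follows that
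\begin{equation}\label{eq:leibniz}
U\text{ is a sum of terms }\ g\,\partial^\beta\partial_*\chi_j,
\qquad|\beta|\le n-1,\quad\deg g\le2m+q .
\end{equation}
Differentiating an elementary distribution adds at most one singular factor and raises an exponent by at most one. Multiplying it by $y_j$ raises a regular exponent by one, lowers a singular exponent by one, or gives zero. Neither operation turns a singular factor into a regular one. This proves the claim.

\emph{Step 3: removing the other interfaces and the junctions.}
The operator $E_j=y_j\partial_j$ acts on an elementary distribution as a scalar. The scalar is $p$ if the $j$th factor is regular with exponent $p$, and $-p-1$ if that factor is $\delta^{(p)}$. On the terms of $U$ these scalars are integers in $[-n,n]$.

Choose polynomials $\varphi,\varphi_0,\dots,\varphi_{n-1}$ of degree at most $2n$ by interpolation on those integers. Let $\varphi$ equal one at the negative integers and zero at the others. Let $\varphi_i$ equal one at $-i-1$ and zero at the others. Define
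\[
Z=\sum_{j\ne k,\ell}\varphi(E_j),
\qquad
Q_i=\varphi_i(E_\ell)\prod_{c=1}^n\Bigl(1-\frac Zc\Bigr).
\]
The operator $Z$ multiplies each term of $U$ by its number of singular factors in the variables $y'$. Therefore $Q_i$ keeps exactly the terms whose only singular factor is $\delta^{(i)}(y_\ell)$. That is,
\[
Q_iU=\delta^{(i)}(y_\ell)\,W_i(y',w),
\]
where $W_i$ is a polynomial on each orthant of $y'$. Each $Q_i$ has bounded order, and its coefficients are polynomials of bounded degree and norm $\lesssim1$.

\emph{Step 4: identifying what remains.}
Let $J=f_\ell-f_k$. Since $PJ=0$, there are polynomials $T_i$ of bounded degree such that
\begin{equation}\label{eq:Ti}
P(\1_{y_\ell>0}J)=\sum_{i=0}^{n-1}\delta^{(i)}(y_\ell)\,T_i(y',w).
\end{equation}
On the open set where all entries of $y'$ are nonzero, the terms of $U$ with a singular factor in $y'$ vanish. On that set, therefore, $U=\sum_i\delta^{(i)}(y_\ell)W_i$.

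Consider a point of $H_{k\ell}$ in that set. If $I_\ell=0$ there, then $U=0$ nearby, by \eqref{eq:first} and \eqref{eq:leibniz}. If $I_\ell=1$, the point lies in $\Gamma_{k\ell}$. Nearby, $\mu$ is then $\1_{y_\ell>0}J$ plus a polynomial of degree at most $q$, so $U$ is given by \eqref{eq:Ti}. We conclude that $W_i=I_\ell T_i$, and hence
\[
y_\ell^{\,i}\,Q_i\,\partial_*^{\,r}D\mu=(-1)^i\,i!\;\delta(y_\ell)\,I_\ell\,T_i .
\]
Pair this identity with $T_i\gamma$ and move $y_\ell^{\,i}Q_i\partial_*^{\,r}$ onto the test function. The result is
\[
\int_{\Gamma_{k\ell}}T_i^2\,d\nu_{k\ell}=\ip{D\mu}{\psi_i\gamma},
\]
where $\psi_i$ is a polynomial of bounded degree with coefficients $\lesssim\norm{T_i}_{k\ell}$. Let $R$ be the bound on its degree. Lemma~\ref{lem:cw} gives $\norm{T_i}_{k\ell}^2\lesssim\norm{T_i}_{k\ell}[D\mu]_R$, so
\begin{equation}\label{eq:Tsmall}
\norm{T_i}_{k\ell}\lesssim[D\mu]_R\qquad(0\le i<n).
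\end{equation}

\emph{Step 5: extracting the symbol.}
Write $J=\sum_{p=0}^qy_\ell^pJ_p(y',w)$ and $\sigma=\sigma_{k\ell}(D)$. The operator $P$ has order $n$. Its coefficient of $\partial_\ell^n$ is $\sigma$, because $\partial_*y_\ell=1$, $\nabla y_\ell=-\nabla S_{k\ell}$, and $m$ is even. Consequently $P(\1_{y_\ell>0}\,y_\ell^pJ_p)$ involves $\delta^{(i)}(y_\ell)$ only for $i\le n-1-p$, and the coefficient for $i=n-1-p$ is $p!\,\sigma J_p$ restricted to $H_{k\ell}$. On $H_{k\ell}$ we therefore have the triangular system
\[
T_{n-1-p}=p!\,\sigma J_p+\sum_{p'<p}L_{pp'}J_{p'},\qquad0\le p\le q,
\]
where the $L_{pp'}$ are linear maps of norm $\lesssim1$.

Put $t=\norm{\sigma}_{k\ell}$, and note that $t\lesssim1$. By Lemma~\ref{lem:cw} and \eqref{eq:Tsmall},
\[
t\norm{J_p}_{k\ell}\lesssim[D\mu]_R+\sum_{p'<p}\norm{J_{p'}}_{k\ell}.
\]
Induction on $p$ gives $t^{p+1}\norm{J_p}_{k\ell}\lesssim[D\mu]_R$. Since $1/N\le\norm{J}\lesssim\sum_p\norm{J_p}_{k\ell}$, we obtain $t^{q+1}\lesssim[D\mu]_R$.
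\end{proof}

\section{Vector fields tangent to the routing interfaces}\label{sec:fields}

We now describe the objects that the algorithm computes. For $j\in\{0,1,2\}$, let $\cF_j$ be the space of polynomial vector fields on $\RR^d$ of degree at most $j$. Write such a field as
\[
\xi(x)=\xi_0+\xi_1x+\xi_2(x,x),
\]
with $\xi_2$ symmetric and bilinear, and use the Euclidean norm $|\xi|^2=|\xi_0|^2+|\xi_1|^2+|\xi_2|^2$. The tangent fields form the subspace
\[
\cT_j=\{\xi\in\cF_j:\ \ip{\nabla S_{k\ell}}{\xi}=0\text{ on }H_{k\ell}\text{ for all }k\ne\ell\}.
\]
Let $\Pi_j$ be the orthogonal projector of $\cF_j$ onto $\cT_j$. To a field $\xi$ we associate the operator
\[
D_\xi=\sum_{|\alpha|=m}\frac{m!}{\alpha!}\,\xi(x)^\alpha\,\partial^\alpha .
\]
For smooth $h$, the value $D_\xi h(x)$ is the $m$th derivative of $t\mapsto h(x+t\xi(x))$ at zero. The normal symbol is $\sigma_{k\ell}(D_\xi)=\ip{\nabla S_{k\ell}}{\xi}^m$.

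\begin{lemma}[Tangent fields annihilate the teacher]\label{lem:annihilate}
If $\xi\in\cT_2$, then $D_\xi\mu=0$ as a distribution.
\end{lemma}

\begin{proof}
Fix $\psi\in C_c^\infty(\RR^d)$ and a ball containing its support. For small $|t|$, the map $\Phi_t(x)=x+t\xi(x)$ is a diffeomorphism of this ball onto its image. A change of variables gives
\[
F_h(t):=\int h(\Phi_t(x))\,\psi(x)\,dx=\int h\,\psi_t\,dx
\]
for every locally integrable $h$. Here $\psi_t(x)$ is smooth in $(t,x)$, is supported in a fixed compact set, and does not depend on $h$. Taking $h$ smooth shows that $\partial_t^m\psi_t|_{t=0}=D_\xi^*\psi$. Hence $F_\mu^{(m)}(0)=\ip{D_\xi\mu}{\psi}$.

Tangency means that $\ip{\nabla S_{k\ell}}{\xi}=g_{k\ell}S_{k\ell}$ for some polynomials $g_{k\ell}$. Then $S_{k\ell}\circ\Phi_t=(1+tg_{k\ell})S_{k\ell}$, which has the sign of $S_{k\ell}$ on the ball when $|t|$ is small. Thus $\mu\circ\Phi_t=\sum_k\chi_k\cdot(f_k\circ\Phi_t)$ there. Near zero, $F_\mu$ is therefore a polynomial of degree at most $q<m$.
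\end{proof}

The basic tangent fields are
\[
\Lambda_1(x)=\sum_ka_k(x)\,u_k=\Pi_Vx-x_0,
\qquad
\Lambda_2(x)=\sum_ka_k(x)^2\,u_k .
\]
The fields with values in $V^\perp$ are also tangent; let $\cW_j\subseteq\cF_j$ denote this subspace. The next lemma says that these examples generate all tangent fields of degree at most two, and that tangency need only be checked approximately on the edges of $\cG$.

\begin{lemma}[Stable classification of tangent fields]\label{lem:rigid}
We have
\begin{equation}\label{eq:classify}
\cT_0=V^\perp,\qquad
\cT_1=\RR\Lambda_1+\cW_1,\qquad
\cT_2=\RR\Lambda_2+\{g\Lambda_1:\deg g\le1\}+\cW_2 .
\end{equation}
Moreover, every $\xi\in\cF_j$ satisfies
\begin{equation}\label{eq:rigid}
|\xi-\Pi_j\xi|^2\lesssim\sum_{k\ell\in\cG}\norm{\ip{\nabla S_{k\ell}}{\xi}}_{k\ell}^2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:dual}, $\ip{\nabla S_{k\ell}}{\Lambda_i}=a_k^i-a_\ell^i$. So the spaces on the right of \eqref{eq:classify} consist of tangent fields.

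Now let $\xi\in\cF_j$, and let $\eta^2$ be the sum in \eqref{eq:rigid}. Call a polynomial \emph{small} if its coefficients are $\lesssim\eta$. For $t\in\RR^K$ and $w\in V^\perp$, set
\[
x(t,w)=x_0+\sum_kt_ku_k+w,
\qquad
P_k(t,w)=\ip{v_k}{\xi(x(t,w))}.
\]
Since $S_{k\ell}(x(t,w))=t_k-t_\ell$, the restriction of $P_k-P_\ell$ to $t_k=t_\ell$ is small for every edge $k\ell$. Call any family $(P_k)$ with this property \emph{compatible}.

We claim that a compatible family of degree at most $j\le2$ can be written as
\begin{equation}\label{eq:peel}
P_k=W+t_kP_k'+(\text{small}),
\end{equation}
where $\deg W\le j$ and $(P_k')$ is compatible of degree at most $j-1$. A polynomial of negative degree is understood to be zero.

To see this, take a monomial $\omega$ of degree at most $j$, and let $I$ be the set of indices $i$ for which $t_i$ occurs in $\omega$. Then $|I|\le2$. If an edge $k\ell$ avoids $I$, compatibility says that the coefficients of $\omega$ in $P_k$ and $P_\ell$ differ by $\lesssim\eta$. The graph $\cG-I$ is connected, so the same holds for all $k,\ell\notin I$, by summing along a path. Use any one of these numbers as the coefficient of $\omega$ in $W$, or zero if no index lies outside $I$. The part of $P_k-W$ that is free of $t_k$ is now small, which gives \eqref{eq:peel}. For an edge $k\ell$, restricting \eqref{eq:peel} to $t_k=t_\ell$ shows that $t_k(P_k'-P_\ell')$ is small there. Hence $(P_k')$ is compatible, and the claim follows.

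Applying the claim $j+1$ times gives
\[
P_k=W_0+t_kW_1+t_k^2W_2+(\text{small}),\qquad\deg W_i\le j-i .
\]
Substitute $t=a(x)$ and $w=x-\Pi_Vx$, for which $x(t,w)=x$. By \eqref{eq:dual},
\[
\Pi_V\xi=\sum_kP_ku_k=W_1\Lambda_1+W_2\Lambda_2+(\text{small}).
\]
Thus $\xi$ lies within $\lesssim\eta$ of the corresponding space in \eqref{eq:classify}. This proves \eqref{eq:rigid}, and the case $\eta=0$ proves \eqref{eq:classify}.
\end{proof}

\section{Recovery in polynomial time}\label{sec:algorithm}

The algorithm has three stages. It estimates $\Pi_0,\Pi_1,\Pi_2$ by semidefinite programming, extracts the router by linear algebra, and fits the experts by least squares. Time is counted in arithmetic operations. Convex programs and symmetric eigenproblems need to be solved only to inverse-polynomial accuracy.

\subsection{A semidefinite program for the tangent fields}

Fix $j\in\{0,1,2\}$ and identify $\xi\in\cF_j$ with its coordinates in an orthonormal basis. For $|\beta|\le R$, define
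\[
h_\beta(\xi)=\ip{D_\xi\mu}{x^\beta\gamma}=\int\mu\,D_\xi^*(x^\beta\gamma)\,dx .
\]
This is a form of degree $m$ in $\xi$. Its coefficients are known linear combinations, with weights $\lesssim1$, of the moments
\begin{equation}\label{eq:moments}
\EE[\mu(X)X^\alpha],\qquad|\alpha|\le R+3m .
\end{equation}
Suppose we have estimates of these moments with error at most $\zeta$, and let $\hat h_\beta$ be the resulting forms.

A \emph{pseudo-expectation} is a linear functional $\pE$ on polynomials in $\xi$ of degree at most $m$, such that $\pE1=1$ and $\pE g^2\ge0$ whenever $\deg g\le m/2$. Put $\Sigma=\pE\,\xi\xi^\top$, and consider the semidefinite program
\begin{equation}\label{eq:sdp}
\begin{aligned}
\text{maximize}\quad&\tr\Sigma\\
\text{subject to}\quad&\Sigma\preceq I,\qquad
|\pE\,\xi^\alpha|\le m^m\ \ (|\alpha|\le m),\qquad
|\pE\,\hat h_\beta|\le\sqrt\zeta\ \ (|\beta|\le R).
\end{aligned}
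\end{equation}

\begin{proposition}[The relaxation recovers the projector]\label{prop:sdp}
Suppose $0<\zeta\le N^{-C}$ for a sufficiently large $C=C(q)$. A feasible point of \eqref{eq:sdp} with value within $\zeta$ of the optimum can be found in time polynomial in $N$ and $1/\zeta$. Every such point satisfies
\[
|\Sigma-\Pi_j|^2\lesssim\zeta^{1/(m(q+1))}.
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:annihilate}, each $h_\beta$ vanishes on $\cT_j$. The coefficients of $\hat h_\beta-h_\beta$ are $\lesssim\zeta$. Hence expectation under $\mathcal N(0,\Pi_j)$ is feasible, and the optimum is at least $\dim\cT_j$.

Expectation under $\mathcal N(0,(1-2\zeta)\Pi_j+\zeta I)$ also has $|\EE\hat h_\beta|\lesssim\zeta$. It satisfies every inequality, including positivity of the moment matrix, with slack $\gtrsim\zeta^m$. The feasible set is therefore bounded and contains a ball of radius $\gtrsim\zeta^m$, so the ellipsoid method finds the required point \citep{gls}.

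Let $\pE$ be such a point, and let $D=\pE D_\xi$, with $\pE$ applied to the coefficients. This operator has the form \eqref{eq:operator}, and
\[
[D\mu]_R=\max_\beta|\pE h_\beta|\lesssim\sqrt\zeta .
\]
Positivity gives $\pE g^2\ge(\pE g)^2$ when $\deg g\le m/2$. Since $m$ is a power of two, repeated use of this inequality yields, for every $x$,
\[
\sigma_{k\ell}(D)(x)=\pE\ip{\nabla S_{k\ell}}{\xi(x)}^m\ge\bigl(\pE\ip{\nabla S_{k\ell}}{\xi(x)}^2\bigr)^{m/2}.
\]
For an edge $k\ell$, Jensen's inequality and Theorem~\ref{thm:interface} now give
\[
\pE\norm{\ip{\nabla S_{k\ell}}{\xi}}_{k\ell}^2
\le\norm{\sigma_{k\ell}(D)}_{k\ell}^{2/m}
\lesssim\zeta^{1/(m(q+1))}.
\]
Inequality \eqref{eq:rigid} compares two quadratic forms and $\Sigma\succeq0$, so it remains true under $\pE$. Therefore
\[
\eta:=\tr\bigl((I-\Pi_j)\Sigma\bigr)\lesssim\zeta^{1/(m(q+1))}.
\]
Finally, $0\preceq\Sigma\preceq I$ and $\tr\Sigma\ge\dim\cT_j-\zeta$ imply
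\[
|\Sigma-\Pi_j|^2=\tr\Sigma^2-2(\tr\Sigma-\eta)+\dim\cT_j\le\zeta+2\eta .\qedhere
\]
\end{proof}

\subsection{From tangent fields to the router}

Fields of degree zero reveal the router subspace, and fields of degree one reveal the point $x_0$ where all logits tie. Fields of degree two reveal coordinatewise multiplication of logit vectors, which separates the individual logits.

\begin{lemma}[Router extraction]\label{lem:extract}
Let $\varepsilon\in(0,1/2)$, and let $\eta\le(\varepsilon/N)^C$ for a sufficiently large $C$. Given matrices within $\eta$ of $\Pi_0,\Pi_1,\Pi_2$, a randomized polynomial-time procedure returns a pair $(\hat A,\hat b)$. With probability at least $1-\varepsilon/3$, this pair is, after relabeling, within $\lesssim\eta/\varepsilon^2$ of $(A,b)$ or of $-(A,b)$.
\end{lemma}

\begin{proof}
We describe the procedure for exact projectors, and then check its stability.

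First, $\Pi_V=I-\Pi_0$. The fields $\Lambda_1$ and $x\mapsto\Pi_Vx$ are both orthogonal to $\cW_1$. So $\Pi_1$ maps the latter to $\lambda\Lambda_1$, where
\[
\lambda=\frac{K-1}{K-1+|x_0|^2}\gtrsim1 .
\]
The trace of the linear part gives $\lambda$, and the constant part then gives $x_0$. Since $b=-Ax_0$, it remains to find $A$. If $K=2$, the line $V$ determines $A$ up to sign. Assume $K\ge3$.

For $\xi\in\cF_2$, put $B(y,z)=\Pi_V\xi_2(\Pi_Vy,\Pi_Vz)$ and $t_B(y)=\tr B(y,\cdot)$. Define the linear map $\mathcal L$ by
\[
(\mathcal L\xi)(y,z)=B(y,z)-\frac1K\bigl(t_B(y)\Pi_Vz+t_B(z)\Pi_Vy\bigr).
\]
This map annihilates $\cW_2$. It also annihilates $g\Lambda_1$ for affine $g$. Indeed, if $g_1$ is the linear part of $g$, then on $V$ we have $B(y,z)=\frac12(g_1(y)z+g_1(z)y)$ and $t_B=Kg_1/2$. For $\Lambda_2$ the tensor is
\[
B_A(y,z)=\sum_k\ip{v_k}{y}\ip{v_k}{z}\,u_k ,
\]
and $t_{B_A}=0$ because $\sum_kv_k=0$. Thus $\mathcal L\Lambda_2=B_A$.

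Write $L_y=B_A(y,\cdot)$. By \eqref{eq:dual},
\begin{equation}\label{eq:trace}
\tr(L_yL_z)=\sum_{k,i}\ip{v_k}{y}\ip{v_i}{z}\Bigl(\1_{k=i}-\frac1K\Bigr)^2
=\Bigl(1-\frac2K\Bigr)\ip{Ay}{Az}.
\end{equation}
In particular $1/3\le|B_A|^2\lesssim1$. By \eqref{eq:classify}, the map $\mathcal L\Pi_2$ has rank one, and its nonzero singular value is at least $|B_A|/|\Lambda_2|\gtrsim1$. Its left singular vector is $cB_A$, where $c=\pm1/|B_A|$. Since $cB_A=B_{cA}$, we have found the tensor of a rescaled router. We rename $cA$ as $A$, and restore the normalization at the end.

Equation \eqref{eq:trace} gives $G=A^\top A$. Choose a $d\times(K-1)$ matrix $U$ with columns in $V$ and $U^\top GU=I$. Then $O=[\,K^{-1/2}\1,\ AU\,]$ is an orthogonal $K\times K$ matrix. Using $Gu_k=v_k$, we find
\[
M(y):=
\begin{pmatrix}
0&K^{-1/2}\,y^\top GU\\
K^{-1/2}\,U^\top Gy&U^\top GL_yU
\end{pmatrix}
=O^\top\operatorname{diag}(Ay)\,O .
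\]
The block matrix is computable. Its eigenvalues are $\ip{v_k}{y}$, with eigenvectors $o_k=O^\top e_k$ that do not depend on $y$. Draw $z\sim\mathcal N(0,I_d)$. Since $|v_k-v_\ell|\gtrsim1$, with probability at least $1-\varepsilon/3$ all eigenvalue gaps of $M(z)$ are $\gtrsim\varepsilon$ and $|z|\lesssim1/\varepsilon$. Diagonalizing $M(z)$ gives the $o_k$ up to sign and order. The identity $\ip{v_k}{y}=o_k^\top M(y)o_k$ then gives every row of $A$.

For stability we use the theorem of \citet{daviskahan}. A symmetric perturbation of size $\eta$ moves the spectral projector of a group of eigenvalues, separated from the rest by a gap $g>4\eta$, by $O(\eta/g)$. Before the last diagonalization, all quantities above have size $\lesssim1$, and all divisors and spectral gaps are $\gtrsim1$. So $\Pi_V$, $x_0$, $B_A$ and $G$ are computed with error $\lesssim\eta$. Form $\hat U$ from the top $K-1$ eigenpairs of the estimate of $G$. It lies within $\lesssim\eta$ of the valid choice $U=\Pi_V\hat U(\hat U^\top G\hat U)^{-1/2}$. The error in $M(z)$ is then $\lesssim\eta/\varepsilon$, and the error in the $o_k$ and $v_k$ is $\lesssim\eta/\varepsilon^2$.
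\end{proof}

\subsection{The experts and the main theorem}

One more estimate is needed to fix the sign of the router and to identify the experts. A \emph{chamber} is a connected component of the complement of $\bigcup_{i\ne j}H_{ij}$.

\begin{lemma}[A change of polynomial is visible in $L^2$]\label{lem:jump}
Let $F$ be a polynomial of degree at most $q$ on each chamber, and let $k\ell$ be an edge of $\cG$. Suppose that, at almost every point of $\Gamma_{k\ell}$, the polynomials on the two sides differ by one fixed polynomial $J$. Then $\norm{J}\lesssim\norm{F}$.
\end{lemma}

\begin{proof}
For $\{i,j\}\ne\{k,\ell\}$, the restriction of $S_{ij}$ to $H_{k\ell}$ has gradient of norm
\[
\min_{c\in\RR}\bigl|A^\top\bigl(e_i-e_j-c(e_k-e_\ell)\bigr)\bigr|\ge1/N .
\]
Hence $\nu_{k\ell}(|S_{ij}|\le2w)\lesssim w$. Let $E$ be the subset of $\Gamma_{k\ell}$ on which $|S_{ij}|>2w$ for all such pairs, and let $z$ be a unit normal to $H_{k\ell}$. We can choose $w\gtrsim1$ small enough that $\nu_{k\ell}(E)\ge1/(2N)$, and that $\gamma(x+tz)\ge\gamma(x)/2$ for $x\in H_{k\ell}$ and $|t|\le w$. The second requirement uses $|\ip{z}{x}|=|\ip{z}{x_0}|\le N^2$.

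Since $|\nabla S_{ij}|\le\sqrt2$, the segment $\{x+tz:|t|\le w\}$ meets no other hyperplane when $x\in E$. On each half of it, $F$ is a polynomial of degree at most $q$. Equivalence of norms for univariate polynomials gives
\[
\sum_{p=0}^q|\partial_z^pJ(x)|^2\lesssim\int_{-w}^wF(x+tz)^2\,dt .
\]
Integrating over $E$ and using Lemma~\ref{lem:cw}, we get $\sum_p\norm{\partial_z^pJ}_{k\ell}^2\lesssim\norm{F}^2$. Taylor expansion of $J$ in the direction $z$ completes the proof.
\end{proof}

\begin{theorem}[Polynomial-time recovery of a hard-routing model]\label{thm:main}
For every $q$ there are a constant $C$ and a randomized algorithm with the following property. Suppose Assumptions~\ref{ass:size} and~\ref{ass:graph} hold, and let $\varepsilon\in(0,1/2)$. Let $X\sim\mathcal N(0,I_d)$ and $\EE Y^4\le N^4$, and suppose that $\bar\mu(x)=\EE[Y\mid X=x]$ satisfies
\[
\norm{\bar\mu-\mu}\le(\varepsilon/N)^C .
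\]
Given $K,s,N,\varepsilon$ and independent copies of $(X,Y)$, the algorithm uses at most $(N/\varepsilon)^C$ samples and operations. It returns a top-$s$ model $\hat\mu$ with router $(\hat A,\hat b)$ and experts $\hat f_k$ of degree at most $q$. With probability at least $1-\varepsilon$,
\[
\norm{\hat\mu-\mu}\le\varepsilon
\qquad\text{and}\qquad
|\hat A-A|+|\hat b-b|+\max_k\norm{\hat f_k-f_k}\le\varepsilon .
\]
The second bound holds after relabeling and, if $2s=K$, possibly after replacing the teacher by its mirror model.
\end{theorem}

\begin{proof}
Let $\zeta=(\varepsilon/N)^{C'}$ with $C'=C'(q)$ large, and take $C$ large relative to $C'$.

\emph{The router.}
Estimate the moments \eqref{eq:moments} by sample means of $YX^\alpha$. These have bias $\lesssim\norm{\bar\mu-\mu}$, and each summand has variance $\lesssim1$. By Chebyshev's inequality, $\lesssim1/(\varepsilon\zeta^2)$ samples make all errors at most $\zeta$, with probability at least $1-\varepsilon/3$.

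Apply Proposition~\ref{prop:sdp} for $j=0,1,2$, and then Lemma~\ref{lem:extract}. After relabeling, we obtain a router within some $\eta\ge\zeta$ of $\pm(A,b)$, where $\eta\lesssim\zeta^{1/(2m(q+1))}/\varepsilon^2$. By increasing $C'$ we can make $\eta$ smaller than any fixed power of $\varepsilon/N$. Keep this router and its negative as two candidates.

Consider a candidate and the exact router $\pm(A,b)$ that it approximates. If they select different experts at $x$, then for some pair either $|S_{ij}(x)|\le\sqrt\eta$, or the error in that logit difference exceeds $\sqrt\eta$. This has probability $\lesssim\sqrt\eta$. For experts of norm at most $N$, the Cauchy--Schwarz inequality shows that exchanging the two routers changes the model by $\lesssim\eta^{1/8}$ in $L^2(\gamma)$.

\emph{The regression function.}
On a fresh sample, minimize the empirical mean of $h(X)^2-2Yh(X)$ over models $h$ whose router is one of the two candidates and whose experts have degree at most $q$ and norm at most $N$. This amounts to two convex quadratic programs. Let $\hat\mu$ be the better solution.

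With $\lesssim1/(\varepsilon\eta^2)$ samples and probability at least $1-\varepsilon/3$, all coefficients of both objectives are within $\eta$ of their expectations. The objectives are then uniformly within $\lesssim\eta$ of $\norm{h-\bar\mu}^2-\norm{\bar\mu}^2$. Comparison with the true experts under the correctly signed candidate gives
\[
\norm{\hat\mu-\mu}\lesssim\eta^{1/8}.
\]

\emph{The sign and the experts.}
Let $h$ be obtained from $\hat\mu$ by replacing its router with the exact router that it approximates. Then $F=\mu-h$ is a polynomial on each chamber, and $\norm{F}\lesssim\eta^{1/8}$.

Suppose that the router of $h$ is $-(A,b)$ and that $2s\ne K$. Crossing $\Gamma_{k\ell}$ exchanges the logits of ranks $s$ and $s+1$. The selection made by $h$ changes only when ranks $K-s$ and $K-s+1$ are exchanged. So, for any edge $k\ell$, Lemma~\ref{lem:jump} applies with $J=f_k-f_\ell$ and gives $1/N\lesssim\eta^{1/8}$. This is false when $C'$ is large.

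We may therefore assume that $h$ has the teacher's router, after passing to the mirror model if necessary. The mirror model has the same graph $\cG$. Now $F=\sum_k\chi_kg_k$ with $g_k=f_k-\hat f_k$. Lemma~\ref{lem:jump} gives $\norm{g_k-g_\ell}\lesssim\eta^{1/8}$ on edges, and hence for all pairs by connectivity. Since $\sum_k\chi_k=s$, we have
\[
sg_1=F-\sum_k\chi_k(g_k-g_1).
\]
It follows that $\norm{g_k}\lesssim\eta^{1/8}$ for every $k$. A sufficiently large $C'$ makes the total error at most $\varepsilon$, and the three failure probabilities sum to $\varepsilon$.
\end{proof}

For a well-conditioned router, the hypothesis on interfaces reduces to distinctness of the experts.

\begin{corollary}[Well-conditioned routers with distinct experts]\label{cor:conditioned}
Fix $q$ and $\kappa$. Suppose that $A$ has rank $K-1$ with nonzero singular values in $[1/\kappa,1]$, and that $\max_k|b_k|\le\kappa\sqrt{\log K}$. Suppose also that, for some $B\ge1$,
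\[
\norm{f_k}\le B,\qquad\norm{f_k-f_\ell}\ge1/B\ \ (k\ne\ell),\qquad
\EE[Y\mid X]=\mu(X),\qquad\EE Y^4\le B^4 .
\]
Then the conclusion of Theorem~\ref{thm:main} holds with time and sample size polynomial in $d$, $B$ and $1/\varepsilon$, uniformly over $K\le d+1$ and $1\le s<K$.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:mass} gives $\rho_{k\ell}\ge K^{-C(\kappa)}$ for all pairs. Both assumptions therefore hold, with $\cG$ complete, for some $N$ polynomial in $d$ and $B$.
\end{proof}

For example, a router with independent Gaussian weights, zero biases and $K\le d/2$ satisfies these hypotheses after normalization, with an absolute constant $\kappa$ and probability $1-e^{-\Omega(d)}$. The experts may be chosen after the router is drawn.

The tolerance for misspecification connects the theorem to soft routing.

\begin{corollary}[Low-temperature softmax teachers]\label{cor:soft}
Let $s=1$, and let $p^{(\tau)}$ be the softmax of $a/\tau$. In Theorem~\ref{thm:main}, the hypothesis on $\bar\mu$ holds if $\bar\mu=\sum_kp_k^{(\tau)}f_k$ and $\tau\le(\varepsilon/N)^{C''}$, for a suitable $C''=C''(q)$.
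\end{corollary}

\begin{proof}
We follow the margin argument of \citet[Section~4]{rastegar}. Let $\Delta$ be the gap between the two largest logits. Then $|\bar\mu-\mu|\le2Ke^{-\Delta/\tau}\max_k|f_k|$. A union bound over pairs gives $\PP(\Delta\le t)\lesssim t$, so $\EE e^{-4\Delta/\tau}\lesssim\tau$. By Cauchy--Schwarz, $\norm{\bar\mu-\mu}\lesssim\tau^{1/4}$.
\end{proof}

\section{A two-expert Gaussian calculation of a spurious minimum}\label{sec:spurious}

The landscape-transfer theorem of \citet[Section~5]{rastegar} assumes that the profiled hard risk has negative curvature at every partition inequivalent to the teacher's. This can fail in the Gaussian model studied in Section~6 of that paper.

Let $d\ge2$ and $Y=\sign(X_1)X_2$. This is a top-1 teacher with experts $\pm x_2$, and it is covered by Corollary~\ref{cor:conditioned}. For a unit vector $u$, let $\Psi_0(u)$ be the least squared risk attainable by two affine experts routed according to the sign of $\ip{u}{x}$. The global minimum is $\Psi_0(e_1)=0$.

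\begin{proposition}[Exchange of router and expert contrast]\label{prop:spurious}
The point $u=e_2$ is a local minimum of $\Psi_0$ on the unit sphere. The Hessian there is positive definite, and $\Psi_0(e_2)=1-4/\pi^2$.
\end{proposition}

\begin{proof}
Put $T=\sign\ip{u}{X}$. The available predictors are the linear combinations of $1$, $T$, and the coordinates of $X$ and $TX$. The response is centered and even under $X\mapsto-X$, while $T$ and $X$ are odd. So only the regression on $TX$, with an intercept, contributes. The covariance of $TX$ is $I-\frac2\pi uu^\top$. Writing $c=\EE[YTX]$, we get
\[
\Psi_0(u)=1-|c|^2-\frac2{\pi-2}\ip{u}{c}^2 .
\]
Let $\alpha=\arcsin u_1$, with $|u_1|<1$. Gaussian integration by parts in $x_2$ gives
\begin{align*}
c&=\EE[\sign(X_1)T]\,e_2+\frac{2u_2}{\sqrt{2\pi}}\,\EE\bigl[\sign(X_1)X\mid\ip{u}{X}=0\bigr]\\
&=\frac2\pi\Bigl(\alpha e_2+u_2\,\frac{e_1-u_1u}{\cos\alpha}\Bigr).
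\end{align*}
Therefore
\[
\Psi_0(u)=1-\frac4{\pi^2}\Bigl[\alpha^2+u_2^2\Bigl(1-2\alpha\tan\alpha+\frac{2\alpha^2}{\pi-2}\Bigr)\Bigr].
\]
Substituting $u_2^2=1-u_1^2-\sum_{i\ge3}u_i^2$ and expanding at $e_2$ yields
\[
\Psi_0(u)=1-\frac4{\pi^2}+\frac4{\pi^2}\Bigl[\frac{2(\pi-3)}{\pi-2}\,u_1^2+\sum_{i\ge3}u_i^2\Bigr]+O(|u-e_2|^4).
\]
The quadratic form is positive definite.
\end{proof}

At this minimum the student predicts $\frac2\pi\sign(x_2)x_1$. It routes on the coordinate that the teacher's experts use, and its experts use the coordinate on which the teacher routes.

\section{Scope and interpretation}\label{sec:scope}

Boundary mass was introduced as the source of error in replacing a hard router by a soft one. Here it is also the source of information. Lower bounds on it make the router and experts identifiable, stable under perturbation of the regression function, and computable from moments of bounded degree. These conclusions hold although the profiled risk can have spurious minima.

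The model includes a shared polynomial expert, and polynomial gate weights attached to individual experts, since both can be absorbed into the $f_k$. A known nondegenerate Gaussian input law reduces to the standard one by a change of variables. The proof does not cover nonpolynomial experts, softmax weights multiplying the selected experts, teachers at moderate temperature, or unknown input laws. The exponent $C(q)$ is large, so the theorem establishes tractability and does not supply a practical training method. It makes no claim about gradient descent.

Some nondegeneracy is needed by any method based on moments of bounded degree. \citet{dkz} construct a $\pm1$-valued step function with $K$ pieces that is orthogonal to all polynomials of degree less than $K-1$, and derive statistical-query lower bounds from it. Placed along a hidden direction, this function is a top-1 model with constant experts and a router of rank one. We do not know whether $3$-connectivity can be weakened for the purpose of prediction, or whether generic routers with $K>d+1$ can be learned in polynomial time. In the latter case the field $\Lambda_2$ is no longer available.

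\end{document}
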